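# Capture by a Single Objective in the Multiobjective Balanced Gradient Flow: A Sharp Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient normalization is meant to keep one objective from dominating the others. We ask whether the Multiobjective Balanced Gradient Flow can nevertheless end at the minimizer of a single objective from a set of initial points of positive measure. For two objectives, this happens generically if the normalizing weights lie between positive constants. With exact normalization there is a sharp threshold in the two smallest Hessian eigenvalues $a_1\le a_2$ at the minimizer. If $a_2<2a_1$, the captured set is null for every second objective. If $a_2>2a_1$, it has nonempty interior for an explicit open set of second objectives. The same holds for the discrete bisector method. For three objectives we prove that no such threshold exists: open sets can be captured with $a_2/a_1$ arbitrarily close to $1$.

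## 1 Introduction

Let $n,m\ge2$, and consider the problem

$$\min_{x\in\mathbb R^n}\ (f_1(x),\dots,f_m(x))^\top. \tag{MOP}$$

Yin [14] associated with it the *Multiobjective Balanced Gradient Flow*

$$\dot x+\mathbf{proj}_{C_\alpha(x,t)}(0)=0,\qquad C_\alpha(x,t)=\mathbf{conv}\Big\{\frac{\nabla f_i(x)}{\alpha_i(x,t)}\ \Big|\ i=1,\dots,m\Big\}. \tag{MBGF}$$

The motivating weights are $\alpha_i=\|\nabla f_i\|+\eta$ with $\eta\ge0$. The least balanced outcome of this flow is convergence to a minimizer $p$ of one objective, which then concedes nothing to the others. We call this *capture*, and we ask whether balancing makes capture an event of probability zero.

### 1.1 Gradient Methods for Multiobjective Optimization

The steepest descent direction of Fliege and Svaiter [6] corresponds to $\alpha_i=1$. It favors objectives with small gradients, a bias that has also been observed experimentally [13]. Katrutsa et al. [8] use unit gradients instead, and Yoon et al. [15] obtain the same direction from a Chebyshev-center problem. Li et al. [10] use the family $\alpha_i=\|\nabla f_i\|^\rho$.

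The convergence guarantees we know for such rules, including the recent general framework [7], concern Pareto criticality or optimality. An individual minimizer is always weakly Pareto optimal, so these guarantees do not distinguish it from a compromise.

### 1.2 Multiobjective Gradient Flows

For convex objectives, convergence to a weak Pareto point was shown in [2] for $\alpha_i=1$, and in [14] for weights between positive constants. Capture by the unweighted flow is visible in [1, Example 3.7]. For a single objective, exact normalization leads to a nondegenerate minimizer in finite time [5].

The closest work is that of Chen, Chen and Bletzinger [4] on the flow
$$\dot x=-\nabla f/\|\nabla f\|-\zeta\,\nabla g/\|\nabla g\|.$$
For $\zeta<1$ they prove convergence to the critical set of $f$. They also solve an isotropic planar example whose limiting orbits at $\zeta=1$ contain parabolas that miss the minimizer. To our knowledge, no criterion for capture in the balanced case $\zeta=1$ has been given.

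Let $a_1\le a_2$ be the two smallest eigenvalues of $\nabla^2f_1(p)$. Our results are as follows.

| Weights | Objectives | Capture by $p$ | Result |
|---|---|---|---|
| $\eta>0$, or $0\le\rho<1$ | any $m$ | an open set, under a condition that is generic for $m=2$ | Theorem 3.1 |
| $\rho>1$ | any $m$ | only along trajectories that eventually ignore $f_1$ | Theorem 3.2 |
| $\rho=1$ | $m=2$ | an open set if $\kappa<1$, a null set if $\kappa>1$ | Theorems 3.3, 5.1 |
| $\rho=1$ | $m=3$ | an open set is possible with $a_2/a_1$ arbitrarily near $1$ | Theorem 4.1 |

The explicit number $\kappa$ is defined in (4) and yields the threshold $a_2=2a_1$. It arises because, near $p$, the direction of $\nabla f_1$ follows the gradient flow of a trust-region subproblem on the sphere. Capture of an open set corresponds to a *local non-global minimizer* of that subproblem, an object characterized by Martínez [11].

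We do not decide the borderline case $\kappa=1$, and we give no full criterion for $m\ge3$.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb S$ for the unit sphere, $P_\omega=I-\omega\omega^\top$, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive constants that may change from line to line.

The weights are continuous and positive on $\Omega\times[0,\infty)$. Here $\Omega=\{x\mid\nabla f_i(x)\ne0\text{ for all }i\}$ if $\alpha_i=\|\nabla f_i\|^\rho$ with $\rho>0$, and $\Omega=\mathbb R^n$ otherwise.

**Definition 2.1.** A *trajectory* is a maximal $C^1$ solution $x:[0,T)\to\Omega$ of (MBGF). It is *captured by $p$* if $x(t)\to p$ as $t\uparrow T$. The set of initial points of such trajectories is denoted by $\mathcal B(p)$.

### 2.2 Projections and invariant manifolds

We use two standard facts.

**Lemma 2.1.** The point $d=\mathbf{proj}_{\mathbf{conv}\{v_1,\dots,v_m\}}(0)$ is the only point of the convex hull with $\langle v_i,d\rangle\ge\|d\|^2$ for all $i$. Equality holds whenever $v_i$ has positive weight in $d$. Moreover, $d$ depends continuously on $(v_1,\dots,v_m)$.

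In particular, trajectories exist by Peano's theorem, and they satisfy

$$\tfrac{d}{dt}f_i(x(t))\le-\alpha_i\|\dot x(t)\|^2. \tag{1}$$

**Lemma 2.2** ([12, Theorem III.7]). Let $z$ be a fixed point of a $C^1$ local diffeomorphism $\Phi$ of an $n$-dimensional manifold. Suppose that $D\Phi(z)$ has exactly $k$ eigenvalues of modulus greater than $1$, counted with multiplicity. Then there are an open neighborhood $U$ of $z$ and an embedded $C^1$ disc of dimension $n-k$ that contains every point whose forward orbit stays in $U$.

### 2.3 Assumption

The following is assumed throughout.

**Assumption 1.** The objectives are $C^3$, $\nabla f_1(p)=0$, and $\nabla f_j(p)\ne0$ for $j\ge2$. The matrix $A=\nabla^2f_1(p)$ has eigenvalues $0<a_1\le\dots\le a_n$.

We normalize $f_i(p)=0$. Near $p$ we use the $C^2$ coordinate $y=\nabla f_1(x)$ and write $y=r\omega$ with $\omega\in\mathbb S$. Then

$$x-p=rA^{-1}\omega+O(r^2),\qquad cr^2\le f_1(x)\le Cr^2. \tag{2}$$

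We set $H(y)=\nabla^2f_1(x)$ and $u_j(y)=\nabla f_j(x)/\|\nabla f_j(x)\|$ for $j\ge2$. These functions are $C^1$ near $y=0$.

## 3 Capture in the balanced gradient flow

### 3.1 Analysis in the under-normalized case

The first result rests on the classical alignment of a gradient flow with the first eigenspace of the Hessian; see [3].

**Theorem 3.1.** Suppose that the weights are bounded above near $p$ and that $\|\nabla f_1(x)\|/\alpha_1(x,t)\to0$ as $x\to p$, both uniformly in $t$. Suppose that a unit vector $w$ satisfies $Aw=a_1w$ and $\langle\nabla f_j(p),w\rangle>0$ for all $j\ge2$. Then every trajectory starting in some nonempty open set is captured by $p$.

*Proof.* For small $\delta$, on the set $\Gamma=\{0<r<\delta,\ \|\omega-w\|<\delta\}$ we have
$$\langle\nabla f_j,\omega\rangle/\alpha_j\ge c\ge r/\alpha_1\qquad(j\ge2).$$
By Lemma 2.1, $\dot x=-\nabla f_1/\alpha_1$ on $\Gamma$. In the time $d\tau=dt/\alpha_1$, this reads $y'=-H(y)y$.

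A solution of this equation with small $r(0)=r_0$ satisfies $r\le r_0e^{-a_1\tau/2}$. The function $z=e^{a_1\tau}y/r_0$ satisfies
$$(z-w)'=-(A-a_1I)(z-w)+O(r\|z\|).$$
Since $A-a_1I\succeq0$, Gronwall's inequality gives $\|z-w\|\le\|\omega(0)-w\|+Cr_0$. If this bound is small, the solution stays in $\Gamma$ and tends to $p$. Finally, $\tau\to\infty$ as $t\uparrow T$, because $\alpha_1$ is bounded above and the trajectory is maximal. ∎

The hypothesis on the weights covers all weights between positive constants, every $\eta>0$, and every $\rho\in[0,1)$. For $m=2$, a suitable $w$ exists unless $\nabla f_2(p)$ is orthogonal to the first eigenspace of $A$.

### 3.2 Analysis in the over-normalized case

**Theorem 3.2.** Let $\alpha_i=\|\nabla f_i\|^\rho$ with $\rho>1$, and suppose that $0\notin\mathbf{conv}\{\nabla f_j(p)\mid j\ge2\}$. Then every trajectory captured by $p$ eventually solves (MBGF) for $f_2,\dots,f_m$ alone. In particular, for $m=2$ all captured trajectories enter $p$ along one curve, the gradient line of $f_2$.

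*Proof.* Let $d(x)$ and $d_0(x)$ be the projections with and without $f_1$. Put $d_*=d_0(p)\ne0$ and $\psi=\langle\nabla f_1,d_*\rangle$. By Lemma 2.1, wherever $d\ne d_0$ we have
$$\langle\nabla f_1,d\rangle=r^\rho\|d\|^2,\qquad\langle\nabla f_1,d_0\rangle<r^\rho\|d_0\|^2.$$

Suppose that $d\ne d_0$ at times $t_0$ arbitrarily close to $T$, and write $r_0=r(t_0)$. By (1) and (2), $r\le Cr_0$ on $[t_0,T)$. Given $\varepsilon>0$, choose $t_0$ so late that the following hold on $[t_0,T)$:

- $r^\rho\le\varepsilon r_0$ and $|\psi-\langle\nabla f_1,d_0\rangle|\le\varepsilon r_0$;
- $\psi<\varepsilon r_0$ whenever $d\ne d_0$;
- $\dot\psi=-\langle\nabla^2f_1\,d_0,d_*\rangle<0$ whenever $d=d_0$.

Then $\psi$ starts below $\varepsilon r_0$ and can never reach that value. Whether or not $d=d_0$, it follows that
$$-\tfrac d{dt}f_1=\langle\nabla f_1,d\rangle\le C\varepsilon r_0\|d\|^2\le-C\varepsilon r_0\tfrac d{dt}f_2,$$
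with $C$ independent of $\varepsilon$. Integration over $[t_0,T)$ gives
$$f_1(x(t_0))\le C\varepsilon r_0f_2(x(t_0))\le C\varepsilon r_0^2.$$
For small $\varepsilon$ this contradicts (2). ∎

### 3.3 Analysis in the exactly normalized case

From now on $\alpha_i=\|\nabla f_i\|$, that is, $\eta=0$. Let $d$ be the point of least norm in $\mathbf{conv}\{\omega,u_2(y),\dots,u_m(y)\}$. In the time $d\tau=dt/(2r)$, the flow near $p$ becomes

$$r'=-2r\langle\omega,H(r\omega)d\rangle,\qquad\omega'=-2P_\omega H(r\omega)d. \tag{3}$$

In this subsection $m=2$, so $2d=\omega+u_2(r\omega)$. Thus (3) is a $C^1$ system on $(-\delta,\delta)\times\mathbb S$. Put $u=u_2(0)$. On the invariant sphere $r=0$, the system is the gradient flow of
$$q(\omega)=\tfrac12\langle\omega+u,A(\omega+u)\rangle.$$

A critical point of $q$ on $\mathbb S$ satisfies $A(\omega+u)=\lambda\omega$ for a *multiplier* $\lambda$. Let $\mu_1\le\dots\le\mu_{n-1}$ be the eigenvalues of $P_\omega A$ on $\omega^\perp$. The linearization of (3) at $(0,\omega)$ is block triangular, with eigenvalues $-\lambda$ and $\lambda-\mu_j$.

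Let $\hat u_j$ be the coordinates of $u$ in an orthonormal eigenbasis of $A$. Define

$$\varphi(\lambda)=\|(\lambda I-A)^{-1}Au\|^2=\sum_{j=1}^n\frac{a_j^2\hat u_j^2}{(\lambda-a_j)^2},\qquad\kappa=\inf_{a_1<\lambda<a_2}\varphi(\lambda), \tag{4}$$

with $\kappa=+\infty$ if $a_1=a_2$. Also put
$$k_A=\max\big\{1,\ \#\{j\ge2\mid a_j<2a_1\}\big\}.$$

Parts (ii) and (iii) of the next lemma follow the secular-equation analysis of [11]. Part (i) is the source of the factor $2$.

**Lemma 3.1.**

(i) Every critical point $\omega\ne-u$ has $\lambda\ge2a_1$.

(ii) If $\kappa>1$, every critical point $\omega\neq-u$ has $\mu_{k_A}<\lambda$.

(iii) If $\kappa<1$, some critical point $\omega\ne-u$ has $\mu_1>\lambda$.

*Proof.* (i) Let $v=\omega+u$. Since $\omega$ and $u$ are unit vectors, $\langle\omega,v\rangle=\|v\|^2/2$. Hence $\lambda=2\langle v,Av\rangle/\|v\|^2\ge2a_1$.

(ii) We have $(\lambda I-A)\omega=Au$. If $a_1<\lambda<a_2$, then $\varphi(\lambda)=1$. If $\lambda=a_2$, then $a_2>a_1$ by (i), and $u$ is orthogonal to $E=\ker(A-a_2I)$. In that case the left limit of $\varphi$ at $a_2$ is $1-\|\omega_E\|^2\le1$, where $\omega_E$ is the component of $\omega$ in $E$.

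Both cases contradict $\kappa>1$. So $\lambda>a_2$ and $\lambda\ge2a_1$, whence $a_{k_A+1}<\lambda$. Cauchy interlacing gives $\mu_{k_A}\le a_{k_A+1}$.

(iii) If $\hat u_1=0$, then $\varphi>1$ on $(a_1,a_2)$. Hence $\hat u_1\ne0$, and $\varphi\to+\infty$ as $\lambda\downarrow a_1$. On $(a_1,a_2)$ the function $\varphi$ is convex and takes a value below $1$. So there is a $\lambda$ in this interval with $\varphi(\lambda)=1$ and $\varphi'(\lambda)<0$.

The point $\omega=(\lambda I-A)^{-1}Au$ is critical, and $\omega\ne-u$ because $\lambda\ne0$. The nondegenerate quadratic form of $A-\lambda I$ has exactly one negative direction. Its value at $z=(A-\lambda I)^{-1}\omega$ is $\varphi'(\lambda)/2<0$. The orthogonal complement of $z$ for this form is $\omega^\perp$, so the form is positive definite on $\omega^\perp$. ∎

**Lemma 3.2.** Every captured trajectory reaches $p$ in finite time, and $\omega$ converges to a critical point of $q$ different from $-u$.

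*Proof.* Since $|r'|\le Cr$ and $r\to0$, we have $\tau\to\infty$. By (1), $f_2(x)\ge f_2(p)$ along the trajectory, so (2) gives $\langle u,A^{-1}\omega\rangle\ge-Cr$. Thus $\omega$ eventually stays a fixed distance from $-u$, and
$$(f_1)'=-\tfrac12r^2\|\omega+u_2(y)\|^2\le-cf_1.$$
Hence $r$ decays exponentially in $\tau$. Since $dt=2r\,d\tau$, we get $T<\infty$.

By (3), $(q(\omega))'=-\|P_\omega A(\omega+u)\|^2+O(r)$. The squared norm is therefore integrable. It is also Lipschitz in $\tau$, so it tends to zero. The limit set of $\omega$ is thus a connected set of critical points. Every multiplier is an eigenvalue of $A$ or one of the finitely many roots of $\varphi=1$. Hence the multiplier takes a single value $\lambda$ on the limit set.

Let $E=\ker(A-\lambda I)$. On the limit set, the equation $(\lambda I-A)\omega=Au$ determines the component of $\omega$ in $E^\perp$, and therefore also $\|\omega_E\|$. If this norm is zero, we are done. Otherwise $u\perp E$, and (3) gives
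$$\omega_E'=\big(\langle\omega,A(\omega+u)\rangle-\lambda\big)\omega_E+O(r).$$
Then $(\omega_E/\|\omega_E\|)'=O(r)$ is integrable, so $\omega$ converges. ∎

**Theorem 3.3.** Let $m=2$ and $\alpha_i=\|\nabla f_i\|$.

(i) If $\kappa<1$, then $\mathcal B(p)$ has nonempty interior.

(ii) If $\kappa>1$, then $\mathcal B(p)$ has Hausdorff dimension at most $n-k_A$. In particular, it has measure zero.

*Proof.* (i) Lemma 3.1 gives an equilibrium $(0,\omega)$ of (3) whose eigenvalues are all negative. Its basin of attraction is open and meets the invariant region $r>0$.

(ii) We use the covering argument familiar from saddle avoidance [9]. Apply Lemma 2.2 to the time-one map of (3) at each equilibrium $(0,\omega)$ with $\omega\ne-u$. By Lemma 3.1(ii), the resulting discs have dimension at most $n-k_A$. Countably many of the neighborhoods cover all these equilibria.

By Lemma 3.2, a captured trajectory eventually stays in one of these neighborhoods, and hence in the corresponding disc. For $m=2$, the vector field of (MBGF) is $C^1$ on $\Omega$. So $\mathcal B(p)$ is covered by the images of the parts $r>0$ of countably many discs under the backward flow maps at rational times. These maps are $C^1$ and do not increase Hausdorff dimension. ∎

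**Corollary 3.1.** Let $m=2$ and $\alpha_i=\|\nabla f_i\|$. If $a_2<2a_1$, then $\mathcal B(p)$ is null for every $f_2$. If $a_2>2a_1$, then $\mathcal B(p)$ has nonempty interior whenever $u$ is close enough to a first unit eigenvector of $A$.

*Proof.* If $a_1=a_2$, then $\kappa=+\infty$. If $a_1<a_2<2a_1$, then
$$\kappa\ge\min\Big\{\frac{a_1^2}{(a_2-a_1)^2},\ \frac{a_n^2}{(a_n-a_1)^2}\Big\}>1.$$
If $a_2>2a_1$, fix $\lambda\in(2a_1,a_2)$. When $Au=a_1u$, we have $\varphi(\lambda)=a_1^2/(\lambda-a_1)^2<1$, and this inequality persists for nearby $u$. ∎

The threshold thus involves the bottom of the spectrum and not the condition number. For $n=2$, minimizing in (4) shows that $\kappa<1$ exactly when $Au$ lies inside an astroid:
$$|a_1\hat u_1|^{2/3}+|a_2\hat u_2|^{2/3}<(a_2-a_1)^{2/3}.$$

**Corollary 3.2.** Let $f_1,f_2$ be strongly convex, with minimizers $p_1\ne p_2$. Suppose that $\kappa>1$ at $p_1$, and also at $p_2$ with the roles of the objectives exchanged. Then, for almost every initial point, the exactly normalized trajectory exists for all time and converges to the minimizer of $\theta f_1+(1-\theta)f_2$ for some $\theta\in(0,1)$.

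*Proof.* By (1), the trajectory is bounded, and any cluster point $z$ satisfies $f_i(z)\le f_i(x(t))$ for all $t$. As in [2, 14], convexity makes $\|x(t)-z\|$ nonincreasing, so $x(t)\to z$. By Theorem 3.3, $z\notin\{p_1,p_2\}$ for almost every initial point. Then $z\in\Omega$, so $T=\infty$ and the vector field vanishes at $z$. The two gradients at $z$ are therefore nonzero and point in opposite directions. ∎

For example, let $f_i=\frac12\|x-p_i\|^2$. For every $\eta>0$, each $p_i$ captures an open set. For $\eta=0$, it captures a set of dimension at most one.

## 4 Capture with three objectives

With three objectives, the motion on the sphere need not be a gradient flow. We construct an example in which $f_3$ repeatedly enters and leaves the active set, and these pulses hold an unstable direction in check.

### 4.1 A pulsed feedback system

**Lemma 4.1.** There are $N\ge1$ and vectors $g,h,b\in\mathbb R^{N+1}$, with coordinates indexed from $0$, such that the following hold for $M=\operatorname{diag}(1,-1,-2,\dots,-N)$.

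(i) $\langle h,(2I-M)^{-1}g\rangle=1$ and $h_0g_0<0$.

(ii) There are a nonempty open set $U$ and constants $\delta_0,R>0$ such that every $C^1$ curve starting in $U$ satisfies $\|\xi\|\le R$ for as long as

$$\big\|\dot\xi-M\xi-g\langle h,\xi\rangle_+-b\big\|\le\delta_0. \tag{5}$$

*Proof.* **Step 1: a stable map.** Set
$$Z_*=\frac{4e-1}{10e},\quad c_0=\frac12+\frac1{10e^2},\quad\theta=\frac65-\frac43Z_*,\quad\beta=\frac{ec_0}{e-1}-Z_*.$$
For $X=(Q,S,Z)$, put $W=\theta-S+\frac{4Z}{3Q}$ and
$$F(X)=\Big(QW^{3/2},\ \ W/5,\ \ e\big(Z+\beta-c_0QW^{3/2}\big)-\beta\Big).$$

The point $X_*=(1,\frac15,Z_*)$ is fixed, with $W=1$. The first two rows of $DF(X_*)$ are
$$\big(1-2Z_*,\ -\tfrac32,\ 2\big),\qquad\big(-\tfrac4{15}Z_*,\ -\tfrac15,\ \tfrac4{15}\big).$$
The third row is $(0,0,e)$ minus $ec_0$ times the first. The characteristic polynomial is $\Lambda^3+e/5$, whose roots lie in the open unit disc.

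In a suitable norm, there is therefore a closed ball $D$ about $X_*$ with $F(D)\subset\operatorname{int}D$ and with $Q,W\in[0.9,1.1]$ on $D$.

**Step 2: an integral equation that follows this map.** For $\varepsilon>0$ and $\Theta\ge0$, define a kernel $K$ by

$$\varepsilon K(t)=c_0e^t\,\mathbf 1_{[0,\frac18]}+\frac34\Big(\theta-\frac{(t-1)^2}{\varepsilon^2}\Big)\mathbf 1_{[\frac18,\frac54]}+\Theta\Big(\mathbf 1_{[\frac13,\frac23]}-2\cdot\mathbf 1_{[\frac54,\frac74]}\Big). \tag{6}$$

The last term will not affect the pulses. It is used only to obtain (i).

Let $z$ be continuous and $\zeta$ be $C^1$ on an interval starting at $s_0=\frac3{16}$. Put $Y=z_+$ on this interval, and prescribe the past by
$$Y(t)=\tfrac34\sum_{j\le0}\big(1-(t-j)^2/\varepsilon^2\big)_+\qquad(t<s_0).$$
Let $\zeta_*=e^{-13/16}(Z_*+\beta)-\beta$, and suppose that

$$|z-\zeta-K*Y|\le\varepsilon,\qquad\Big|\dot\zeta-\zeta-\beta+\frac{c_0}\varepsilon Y\Big|\le\varepsilon,\qquad|\zeta(s_0)-\zeta_*|\le\varepsilon. \tag{7}$$

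We claim that $z\le0.95$ and $|\zeta|\le C$ if $\varepsilon$ is small. All constants in this step are independent of $\varepsilon$, $\Theta$ and the index $j$ below.

We prove the following statements by induction on $j\ge0$, where $s_j=t_j+\frac3{16}$.

- Before time $s_j$, the function $Y$ is supported in the windows $J_i=[t_i-2\varepsilon,t_i+2\varepsilon]$, $i\le j$.
- On $J_i$, the density $Y/\varepsilon$ has mass $Q_i\in[0.9,1.1]$. Its mean is denoted by $t_{i+1}-1$ and its variance by $\varepsilon^2S_i$.
- With $Z_j=e^{t_{j+1}-s_j}(\zeta(s_j)+\beta)-\beta$, the point $X_j=(Q_j,S_j,Z_j)$ lies in $D$.

These hold for $j=0$, with $t_i=i$. They imply $|t_{i+1}-t_i-1|\le2\varepsilon$.

Let $t=t_{j+1}+\varepsilon\sigma\in[s_j,s_{j+1}]$, and suppose that $Y$ vanishes on $[s_j,t)\setminus J_{j+1}$. We estimate the contributions of the three terms of (6) to $(K*Y)(t)$. We call $t-s$ the *lag* of a time $s$.

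*First term.* Its contribution plus $\zeta(t)$ is at most
$$\tilde\zeta(t)=\zeta(t)+\frac{c_0}\varepsilon\int_{s_j}^te^{t-s}Y(s)\,ds,$$
with equality if $t\in J_{j+1}$. By (7), $|\dot{\tilde\zeta}-\tilde\zeta-\beta|\le\varepsilon$. Hence

$$\tilde\zeta(t)=e^{t-t_{j+1}}(Z_j+\beta)-\beta+O(\varepsilon)=Z_j+O\big(\varepsilon(1+|\sigma|)\big). \tag{8}$$

*Second term.* All lags of $J_j$ lie in $[\frac18,\frac54]$, so this window contributes exactly $\frac34Q_j(\theta-S_j-\sigma^2)$. The lags of the other windows differ from $1$ by at least $\frac18$. Their contributions are therefore nonpositive, and they vanish if $t\in J_{j+1}$.

*Third term.* At most one window $J_i$ has a lag in $[\frac13,\frac23]$. If one does, then $i\le j$ and all lags of $J_{i-1}$ lie in $[\frac54,\frac74]$. Since $Q_i\le2Q_{i-1}$, the contribution is nonpositive. It vanishes if $t\in J_{j+1}$.

Adding these estimates and writing $W_j=W(X_j)$, we obtain

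$$z(t)\le\tfrac34Q_j(W_j-\sigma^2)+C\varepsilon(1+|\sigma|). \tag{9}$$

For $|\sigma|\le2$ we have, more precisely, $z(t)=\frac34Q_j(W_j-\sigma^2)+O(\varepsilon)$.

The right side of (9) is at most $0.95$, and it is negative for $|\sigma|\ge2$. By continuity of $z$, our supposition on the support of $Y$ therefore persists up to $s_{j+1}$. Integrating the parabola gives
$$Q_{j+1}=Q_jW_j^{3/2}+O(\varepsilon),\qquad S_{j+1}=W_j/5+O(\varepsilon).$$
From (8) we also get
$$\zeta(s_{j+1})+\beta=e^{3/16}(Z_j+\beta-c_0Q_{j+1})+O(\varepsilon).$$
Thus $X_{j+1}=F(X_j)+O(\varepsilon)$, which lies in $D$ for small $\varepsilon$. This closes the induction. Both $\tilde\zeta$ and $\tilde\zeta-\zeta$ are bounded, so the claim follows.

**Step 3: a finite-dimensional realization.** Write $\hat K(2)=\int_0^\infty e^{-2t}K(t)\,dt$. Fix $\varepsilon$ so small that Step 2 applies and that $\hat K(2)<0$ when $\Theta=0$. Since
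$$\int_{1/3}^{2/3}e^{-2t}dt>0.12>0.06>2\int_{5/4}^{7/4}e^{-2t}dt,$$
we can choose $\Theta\ge0$ with $\hat K(2)=1+c_0/\varepsilon$.

The functions $e^{-it}$, $i=1,2,\dots$, span a dense subspace of $L^1(0,\infty)$. Indeed, the substitution $s=e^{-t}$ reduces this to the density of polynomials in $L^1(0,1)$. Hence there is a sum $G(t)=\sum_{i=1}^Ng_ie^{-it}$ with
$$\|G-K\|_{L^1}\le\varepsilon/2,\qquad\hat G(2)=\hat K(2).$$
The equality is arranged by a small adjustment of $g_1$. Put $g_0=-c_0/\varepsilon$, $h=(1,\dots,1)$ and $b=(\beta,0,\dots,0)$. Then $\langle h,(2I-M)^{-1}g\rangle=g_0+\hat G(2)=1$, which proves (i).

Let $\delta_0=\varepsilon/(4N)$. Let $U$ be the open ball of radius $\delta_0$ about the point with coordinates
$$\zeta_*,\qquad g_i\int_{-\infty}^{s_0}e^{-i(s_0-s)}Y(s)\,ds\quad(1\le i\le N).$$
Take a curve that satisfies (5) and starts in $U$ at time $s_0$. Set $\zeta=\xi_0$ and $z=\langle h,\xi\rangle$. Variation of constants in the coordinates $1,\dots,N$ gives
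$$|z-\zeta-G*Y|\le2N\delta_0=\varepsilon/2.$$
Hence (7) holds as long as $Y\le1$. By Step 2, $z$ never reaches $1$. So $Y\le1$ throughout, and all coordinates of $\xi$ are uniformly bounded. ∎

### 4.2 Failure of the spectral threshold

**Theorem 4.1.** Let $m=3$ and $\alpha_i=\|\nabla f_i\|$. There is a dimension $n$ with the following property. For every $\gamma>1$ there is a nonempty open set of data $(A,u_2(0),u_3(0))$, all with $a_2<\gamma a_1$, such that for any objectives with these data, every trajectory starting in some nonempty open set reaches $p$ in finite time.

*Proof.* Take $N,M,g,h,b$ from Lemma 4.1. Let $n=N+2$ and write $\mathbb R^n=\mathbb R\times\mathbb R^{N+1}$. Put
$$B=2I-M=\operatorname{diag}(1,3,4,\dots,N+2).$$
Multiplying $g$ and dividing $h$ by the same positive number, we may assume that $\nu=-B^{-1}g$ is a unit vector. By Lemma 4.1(i), $\ell=h+\nu$ is orthogonal to $\nu$. It is nonzero because $h_0\nu_0>0$.

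*The data.* For $\epsilon>0$, set
$$v_0=\frac2{1+\epsilon^2\|\ell\|^2},\qquad v=v_0(1,\epsilon\ell),\qquad\omega_*=(1,0),\qquad\chi=(\epsilon\|\ell\|^2,-h),$$
$$\bar u_2=v-\omega_*,\qquad\bar u_3=\bar u_2+\frac{2\epsilon\|\ell\|^2}{\|\chi\|^2}\chi.$$
Then $\|\bar u_2\|=1$ and $\chi\perp v$. The vector $\bar u_3$ is the reflection of $\bar u_2$ in $\chi^\perp$, so it is also a unit vector. Moreover,
$$\chi=(0,\nu)+\frac{\omega_*-\bar u_2}{\epsilon v_0},$$
and the two summands are orthogonal. For $\delta\ge0$, define
$$A_\delta=\begin{pmatrix}1+\epsilon^2\langle\ell,(I+B)\ell\rangle&-(\epsilon B\ell+\delta b/v_0)^\top\\-(\epsilon B\ell+\delta b/v_0)&B\end{pmatrix}.$$
Then $A_0v=2\omega_*$. As $\epsilon\to0$, $A_0$ tends to $\operatorname{diag}(1,1,3,\dots,N+2)$. Fix $\epsilon$ so small that $A_0\succ0$ and $a_2<\gamma a_1$.

*The projection.* For $\omega\in\mathbb S$ near $\omega_*$, let $\chi_\omega$ be the component of $\chi$ orthogonal to $\omega-\bar u_2$. We claim that the point $d$ of least norm in $\mathbf{conv}\{\omega,\bar u_2,\bar u_3\}$ is given by

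$$2d=\omega+\bar u_2+\langle-\chi,\omega+\bar u_2\rangle_+\frac{\chi_\omega}{\|\chi_\omega\|^2}. \tag{10}$$

Indeed, (10) defines a convex combination of the three vectors with weights near $(\frac12,\frac12,0)$. It is orthogonal to $\omega-\bar u_2$. It also satisfies $\langle d,\bar u_3-\bar u_2\rangle\ge0$, with equality when the third weight is positive. Lemma 2.1 now proves the claim.

*The dynamics.* Write $\omega=(\sqrt{1-\delta^2\|\xi\|^2},\delta\xi)$ with $\|\xi\|\le R+1$. Since $\chi_{\omega_*}=(0,\nu)$, formula (10) gives
$$2d=v+\delta\big(0,\ \xi+\nu\langle h,\xi\rangle_+\big)+O(\delta^2).$$
If $H,u_2,u_3$ are frozen at $A_\delta,\bar u_2,\bar u_3$, then (3) becomes
$$r'/r=-2+O(\delta),\qquad\xi'=M\xi+g\langle h,\xi\rangle_++b+O(\delta).$$
Fix $\delta>0$ so small that both errors are below $\frac12\min\{1,\delta_0\}$, and that $A_\delta$ is positive definite with $a_2<\gamma a_1$.

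Now take any objectives whose data are sufficiently close to $(A_\delta,\bar u_2,\bar u_3)$. By the continuity statement in Lemma 2.1, there is $r_0>0$ such that the true system (3) satisfies (5) and $r'\le-r$ whenever $0<r<r_0$ and $\|\xi\|\le R+1$.

By Lemma 4.1(ii), a trajectory starting with $0<r<r_0$ and $\xi\in U$ never leaves this region. Hence $r\le r_0e^{-\tau}$, and the trajectory reaches $p$ at a time $T\le2r_0$. ∎

The objectives may be taken to be the strongly convex quadratics
$$f_1=\tfrac12\langle x,A_\delta x\rangle,\qquad f_j=\tfrac12\|x\|^2+\langle\bar u_j,x\rangle\quad(j=2,3).$$
For $\gamma\le2$, Corollary 3.1 shows that the origin captures only a null set for each of the pairs $(f_1,f_2)$ and $(f_1,f_3)$. For the three objectives together, it captures an open set. The dimension $n$ comes from an approximation argument and is not explicit.

## 5 Relationship with Discretization Algorithms

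For two objectives, the bisector method [8, (2.6)] is

$$x_{k+1}=x_k-sV(x_k),\qquad V=\frac{\|\nabla f_2\|\nabla f_1+\|\nabla f_1\|\nabla f_2}{\|\nabla f_1\|+\|\nabla f_2\|}, \tag{11}$$

with $V=0$ where both gradients vanish. It is an explicit Euler scheme, with variable step, for the exactly normalized flow. Its capture criterion is the same as that of the flow.

**Theorem 5.1.** Let $m=2$, let both gradients be $L$-Lipschitz, and let $0<s<1/(2L)$. If $\kappa<1$, the set of $x_0$ for which $x_k\to p$ has nonempty interior. If $\kappa>1$, this set has Hausdorff dimension at most $n-k_A$.

*Proof.* Write $r_i=\|\nabla f_i\|$ and $\vartheta=r_2/(r_1+r_2)$, so that $V=\vartheta\nabla f_1+(1-\vartheta)\nabla f_2$. At two points $x,\tilde x$ we have
$$|\vartheta-\tilde\vartheta|\le\frac{L\|x-\tilde x\|}{\tilde r_1+\tilde r_2},\qquad\|\nabla f_1(\tilde x)-\nabla f_2(\tilde x)\|\le\tilde r_1+\tilde r_2.$$
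It follows that $V$ is $2L$-Lipschitz; the bound is immediate if both gradients vanish at one of the points. So $\Psi=\mathrm{id}-sV$ is a bi-Lipschitz homeomorphism fixing $p$. Moreover, $\langle\nabla f_i,V\rangle\ge\|V\|^2/2$, and the descent lemma gives

$$f_i(x_{k+1})\le f_i(x_k)-\tfrac s4\|V(x_k)\|^2. \tag{12}$$

Near $p$ we have $V=r\vartheta(\omega+u_2(r\omega))$. Therefore $\nabla f_1(\Psi(x))=r\,w(r,\omega)$, where
$$w=\omega-s\vartheta\Big(\int_0^1\nabla^2f_1(x-tsV)\,dt\Big)(\omega+u_2(r\omega))=\omega-sA(\omega+u)+O(r).$$
In the coordinates $(r,\omega)$, the iteration is thus the map $\Phi=(r\|w\|,\ w/\|w\|)$, which is $C^1$ across $r=0$.

Since $2sL<1$, the fixed points of $\Phi$ on $r=0$ are exactly the critical points of $q$. The eigenvalues of $D\Phi$ at such a point are the positive numbers
$$1-s\lambda,\qquad\frac{1-s\mu_j}{1-s\lambda}\quad(j=1,\dots,n-1).$$
If $\kappa<1$, Lemma 3.1 provides an attracting fixed point, which proves the first assertion. If $\kappa>1$, every fixed point $(0,\omega)$ with $\omega\ne-u$ has at least $k_A$ eigenvalues greater than $1$.

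It remains to prove the analogue of Lemma 3.2. Let $x_k\to p$ with $x_0\ne p$. Then $x_k\ne p$ for all $k$, and we write $\nabla f_1(x_k)=r^{(k)}\omega_k$. By (12) for $i=2$ and (2), $\omega_k$ eventually stays away from $-u$. Hence $\|V(x_k)\|\ge cr^{(k)}$, and (12) for $i=1$ shows that $r^{(k)}$ decays geometrically.

Let $\bar\omega_k$ be the point of $\mathbb S$ nearest to $\omega_k-sA(\omega_k+u)$. Then
$$\omega_{k+1}=\bar\omega_k+O(r^{(k)}),\qquad q(\bar\omega_k)\le q(\omega_k)-\tfrac12\big(s^{-1}-L\big)\|\bar\omega_k-\omega_k\|^2.$$
Summation gives $\bar\omega_k-\omega_k\to0$. The limit set of $(\omega_k)$ is therefore connected and consists of critical points with a common multiplier $\lambda$.

Let $E=\ker(A-\lambda I)$. As in Lemma 3.2, only the direction of $(\omega_k)_E$ could fail to converge, and only if $u\perp E$ and $\|(\omega_k)_E\|$ has a positive limit. In that case
$$(\omega_{k+1})_E=\frac{1-s\lambda}{\|w\|}(\omega_k)_E+O(r^{(k)}),$$
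so this direction has summable increments. Hence $\omega_k$ converges.

By Lemma 2.2, the set of captured points is covered by $\{p\}$ and the preimages, under the iterates of $\Psi$, of countably many discs of dimension at most $n-k_A$. Since $\Psi$ is bi-Lipschitz, the second assertion follows. ∎
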